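\documentclass{article}
\usepackage{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Exz}{\mathbf{E}_{xz}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\hf}{\hat{f}}
\newcommand{\hL}{\hat{L}}
\newcommand{\tL}{\tilde{L}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\rbr}[1]{\left(#1\right)}
\newcommand{\sbr}[1]{\left[#1\right]}
\newcommand{\cbr}[1]{\left\{#1\right\}}
\newcommand{\dotp}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\Bag}{Bag}
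\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Bin}{Bin}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rmk}[thm]{Remark}

\begin{document}

\title{Bagging the student:\\
Optimistic rates without logarithms for distillation and learning using privileged information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{Wang19} proved an optimistic rate for a linear student that is encouraged to agree with a teacher. We prove this rate for every student class, including nonconvex and vector-valued ones, by averaging empirical risk minimizers over random halves of the sample. The bound has no logarithmic factor, and the learner does not need to know the optimal loss. With no teacher, this removes the $\log^3 n$ factor and the boundedness assumption from the general bound of \citet{SST10}, for all convex, smooth and non-negative losses. We also give a high-probability version that needs no tail assumption, and lower bounds.
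\end{abstract}

\section{Introduction}
\label{sec:intro}

A trained model can reduce the number of labels needed to train a second one. In \emph{distillation}~\citep{BaCaruana14,Hinton15}, the second model (the student) imitates the outputs of the first (the teacher) on the same inputs. In \emph{learning using privileged information} (LUPI,~\citealp{VapnikVashist09}), the teacher sees features that are unavailable at test time. \citet{Lopez16} treat the two settings together.

\citet{Wang19} explains the gain in both settings by a reduction of the search space. Take a linear student with whitened inputs of norm at most $R$, and a convex, $\beta$-smooth, non-negative loss. Suppose the best student has expected loss $L^*$ and mean squared discrepancy at most $S^2$ from the teacher. Theorems~4 and~8 of that paper show that regularized empirical risk minimization (ERM) on $n$ examples, tuned with $S$ and $L^*$, has expected excess risk at most
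\begin{align} \label{e:wang}
\frac{16\beta R^2S^2}{n}+\sqrt{\frac{16\beta R^2S^2L^*}{n}} .
\end{align}
Such a rate is called \emph{optimistic}, because it becomes $\calO(1/n)$ when $L^*$ is small. The proof uses the stability of a strongly convex objective, so it does not cover students such as neural networks.

For a general class with worst-case Rademacher complexity $\Rad_n$, the best result we know of is Theorem~1 of \citet{SST10}. If the loss is also bounded by $b$, then with probability $1-\delta$ ERM has excess risk
\begin{align} \label{e:sst}
\calO\rbr{\Delta_0+\sqrt{\Delta_0L^*}},\qquad
\Delta_0=\beta\,\Rad_n^2\log^3 n+\frac{b\log(1/\delta)}{n}.
\end{align}
The same paper avoids the logarithms by convex optimization, but only when a suitable strongly convex regularizer exists. It is natural to ask whether the generality of~\eqref{e:sst} can be combined with the sharpness of~\eqref{e:wang}.

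\paragraph{Our contributions}
We show that it can. Our learner runs ERM, over the students that agree with the teacher, on random halves of the sample and averages the results. For every student class and every convex, $\beta$-smooth, non-negative loss, its expected excess risk is at most
\begin{align*}
64\,\beta\,\Rad_n^2+8\,\Rad_n\sqrt{\beta L^*},
\end{align*}
where $\Rad_n$ is the complexity of the set of students that agree with the teacher (Theorem~\ref{thm:distill}). The learner uses neither $L^*$ nor $\beta$. For linear students the theorem gives~\eqref{e:wang} with $8$ in place of $16$. The main gain is for general classes, where no factor of $\log n$ appears and the loss may be unbounded.

A variant of the learner achieves~\eqref{e:sst} with $\log^3 n$ deleted, and with $b$ replaced by a quantity that is never larger and stays finite for unbounded losses (Theorem~\ref{thm:hp}). This rate is optimal up to constants in the linear setting. For every class, the leading term of Theorem~\ref{thm:distill} is asymptotically optimal among learners that output an average of students (Theorem~\ref{thm:lower}). Section~\ref{sec:LUPI} carries the upper bounds over to both LUPI settings of \citet{Wang19}.

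We build on an out-of-bag symmetrization that \citet{MQZ26} used for binary classification. We apply it to the tangent planes of the loss at the leave-one-out predictions. The result is a Rademacher average with \emph{fixed} weights, which can be compared with $\Rad_n$ directly. This avoids the passage through covering numbers that causes the logarithms in~\eqref{e:sst}.

\paragraph{Notations}
Inputs $\x$ lie in a set $\calX$. Predictions lie in $\bbR^K$, equipped with a norm $|\cdot|$ whose dual is $|\cdot|_*$; on a first reading one may take $K=1$. For weight vectors, $\norm{\cdot}$ is the Euclidean norm. A class $\calC$ is a nonempty set of maps $\calX\to\bbR^K$, and $\conv(\calC)$ is its convex hull. We write $\sigma_1,\sigma_2,\dots$ for independent uniform signs. All functions and selection rules are assumed measurable.

\subsection{A brief review on Rademacher complexity}
\label{sec:review}

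The worst-case Rademacher complexity of $\calC$ and its weighted version are
\begin{align*}
\Rad_n(\calC)&=\sup_{\x_i\in\calX,\ |u_i|_*\le1}\ \frac1n\,\bbE_\sigma\sup_{f\in\calC}\sum_{i=1}^n\sigma_i\dotp{u_i}{f(\x_i)},\\
\Gamma_n(\calC)&=\sup_{\x_i\in\calX,\ \sum_i|s_i|_*^2\le1}\ \bbE_\sigma\sup_{f\in\calC}\sum_{i=1}^n\sigma_i\dotp{s_i}{f(\x_i)}.
\end{align*}
For $K=1$, convexity and symmetry allow us to take $u_i=1$, so $\Rad_n$ is the usual quantity. It is no larger than the version in~\eqref{e:sst}, which has an absolute value around the sum.

Neither quantity changes if we translate $\calC$ by a fixed function or pass to $\conv(\calC)$. Padding with zero weights shows that $\Gamma_n$ is nondecreasing, and we call its limit $\Gamma_\infty$. The identity $\sum_{i\le n+1}=\frac1n\sum_{j\le n+1}\sum_{i\ne j}$ shows that $\Rad_{n+1}\le\Rad_n$. The diameter of the class satisfies
\begin{align} \label{e:diam}
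M(\calC):=\sup_{\x\in\calX}\ \sup_{f,g\in\calC}|f(\x)-g(\x)|=2\Gamma_1(\calC)\le2\Gamma_n(\calC).
\end{align}

The next lemma is a one-sided form of the equivalence between type~2 and equal-norm type~2 in Banach space theory, which goes back to Pisier (see \citealp{James78,BKT89}). We include the short proof.

\begin{lem} \label{lem:type}
For every class and every $n\ge1$, we have $n\Rad_n^2\le\Gamma_n^2\le8n\Rad_n^2$.
\end{lem}
\begin{proof}
For the first inequality, take $s_i=u_i/\sqrt n$.

For the second, fix $\x_i$ and $s_i$ with $\sum_i|s_i|_*^2\le1$. Let $r_i=\lfloor n|s_i|_*^2\rfloor+1$, so that $\sum_ir_i\le2n$. Let $Y_1,\dots,Y_n$ be independent, with $Y_i$ a sum of $r_i$ independent signs. Khintchine's inequality with the optimal constant~\citep{Szarek76} gives
\[
c_i:=\bbE|Y_i|\ge\sqrt{r_i/2}\ge\sqrt{n/2}\,|s_i|_* .
\]
Hence $u_i=\sqrt{n/2}\,s_i/c_i$ satisfies $|u_i|_*\le1$. Make a list that contains the pair $(\x_i,u_i)$ exactly $r_i$ times, pad it to length $2n$ with pairs having $u=0$, and split it into two lists of length $n$. The definition of $\Rad_n$, applied to each half, gives
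\[
\bbE\sup_{f\in\calC}\sum_{i=1}^nY_i\dotp{u_i}{f(\x_i)}\le2n\Rad_n .
\]
The vector $(Y_i)_i$ has the same law as $(\sigma_i|Y_i|)_i$, with $\sigma$ independent of $Y$. By Jensen's inequality in the variables $|Y_i|$, the left side is at least
\[
\bbE_\sigma\sup_{f\in\calC}\sum_{i=1}^n\sigma_ic_i\dotp{u_i}{f(\x_i)}
=\sqrt{n/2}\ \bbE_\sigma\sup_{f\in\calC}\sum_{i=1}^n\sigma_i\dotp{s_i}{f(\x_i)} .
\]
Therefore $\Gamma_n\le\sqrt{8n}\,\Rad_n$.
\end{proof}

\section{Bagging with smooth and non-negative loss}
\label{sec:smooth}

Examples $\xi=(\x,y)$ are drawn i.i.d.\ from an unknown distribution. The expected loss of a predictor is $L(f)=\bbE[\ell(f(\x),y)]$, and $\hL(f)$ is its average loss on the sample at hand. Throughout, $\ell(\cdot,y)$ is non-negative, convex, differentiable and $\beta$-smooth on $\bbR^K$:
\[
\ell(a',y)\le\ell(a,y)+\dotp{\nabla\ell(a,y)}{a'-a}+\frac\beta2|a'-a|^2 .
\]
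The right side is non-negative for every $a'$, and minimizing it gives the self-bounding property
\begin{align} \label{e:self}
|\nabla\ell(a,y)|_*^2\le2\beta\,\ell(a,y).
\end{align}
By~\eqref{e:self}, that right side is at most $\big(\sqrt{\ell(a,y)}+\sqrt{\beta/2}\,|a'-a|\big)^2$. Hence
\begin{align} \label{e:sqrt}
\rbr{\sqrt{\ell(a',y)}-\sqrt{\ell(a,y)}}^2\le\frac\beta2|a'-a|^2 .
\end{align}

We assume that empirical minimizers over $\calC$ exist, and fix any ERM rule that ignores the order of the examples. On the empty sample it returns a fixed member of $\calC$. For a sample $Z=(\xi_1,\dots,\xi_n)$ and $I\subseteq\{1,\dots,n\}$, let $f_I$ be the output of this rule on $(\xi_i)_{i\in I}$. Our learner is a form of bagging~\citep{Breiman96}:
\[
\Bag_\calC(Z)=2^{-n}\sum_{I\subseteq\{1,\dots,n\}}f_I\ \in\conv(\calC).
\]
Remark~\ref{rmk:compute} shows that a small number of random subsets can replace the full sum. All of our upper bounds rest on the following deterministic inequality.

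\begin{lem} \label{lem:loo}
Let $Z$ be any sequence of $N$ examples, and let $Z^{-i}$ be $Z$ without its $i$-th example. Define the leave-one-out predictions and their average loss by
\[
p_i=\Bag_\calC(Z^{-i})(\x_i),\qquad Q=\frac1N\sum_{i=1}^N\ell(p_i,y_i).
\]
If $\Gamma_N(\calC)<\infty$, then for every $g\in\calC$,
\[
Q\le\hL(g)+\sqrt{\frac{8\beta\,\Gamma_N^2(\calC)\,Q}{N}} .
\]
\end{lem}
\begin{proof}
Let $s_i=\nabla\ell(p_i,y_i)$ and $\phi_i(a)=\ell(p_i,y_i)+\dotp{s_i}{a-p_i}$. By convexity, $\phi_i(a)\le\ell(a,y_i)$ for all $a$. These objects are determined by $Z$.

Now draw signs $\sigma_1,\dots,\sigma_N$ and put $I=\{i:\sigma_i=-1\}$. Given $\sigma_i=1$, the set $I$ is uniform among the subsets that omit $i$. Thus $p_i=\bbE_\sigma[f_I(\x_i)\mid\sigma_i=1]$, and since $\phi_i$ is affine,
\[
\ell(p_i,y_i)=\phi_i(p_i)=\bbE_\sigma\sbr{(1+\sigma_i)\,\phi_i(f_I(\x_i))}.
\]
Summing over $i$ and writing $1+\sigma_i=(1-\sigma_i)+2\sigma_i$, we obtain
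\begin{align} \label{e:split}
NQ=2\,\bbE_\sigma\sum_{i\in I}\phi_i(f_I(\x_i))+2\,\bbE_\sigma\sum_{i=1}^N\sigma_i\,\phi_i(f_I(\x_i)).
\end{align}
Because $f_I$ minimizes the loss on $I$, the first term is at most
\[
2\,\bbE_\sigma\sum_{i\in I}\ell(f_I(\x_i),y_i)\le2\,\bbE_\sigma\sum_{i\in I}\ell(g(\x_i),y_i)=N\hL(g).
\]
In the second term, neither the slope $s_i$ nor the intercept of $\phi_i$ depends on $\sigma$. The intercepts therefore contribute zero, and the term equals
\[
2\,\bbE_\sigma\sum_{i=1}^N\sigma_i\dotp{s_i}{f_I(\x_i)}
\le2\,\Gamma_N\Big(\sum_{i=1}^N|s_i|_*^2\Big)^{1/2}
\le2\,\Gamma_N\sqrt{2\beta NQ},
\]
by the definition of $\Gamma_N$ and~\eqref{e:self}. Substitute both bounds into~\eqref{e:split} and divide by $N$.
\end{proof}

\section{Analysis for distillation}
\label{sec:distill}

Let $t:\calX\to\bbR^K$ be any teacher. If it was trained on separate data, we condition on that data. Let $\calC$ be any student class. For $S\in(0,\infty]$, the students that agree with the teacher form the class
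\begin{align} \label{e:CS}
\calC_S=\cbr{f\in\calC:\ \bbE|f(\x)-t(\x)|^2\le S^2}.
\end{align}
The discrepancy involves no labels, and like \citet{Wang19} we treat it as known. Taking $S=\infty$ gives ordinary supervised learning over $\calC$.

We write $L^*=\inf_{f\in\calC_S}L(f)$. Wang's agreement assumption says that the best student in $\calC$ belongs to $\calC_S$, in which case $L^*$ is the optimal loss over all of $\calC$. In this section $\Rad_n$, $\Gamma_n$ and $M$ refer to $\calC_S$. We assume that $\calC_S$ is nonempty and that $L^*$ and $M$ are finite. Note that $\Gamma_n\le\sqrt n\,M$ is then finite too.

\begin{thm} \label{thm:distill}
Given $n$ i.i.d.\ examples $Z$, let $\hf=\Bag_{\calC_S}(Z)$. Then
\[
\bbE\big[L(\hf)-L^*\big]
\le\frac{8\beta\,\Gamma_{n+1}^2}{n+1}+\sqrt{\frac{8\beta\,\Gamma_{n+1}^2L^*}{n+1}}
\le64\,\beta\,\Rad_n^2+8\,\Rad_n\sqrt{\beta L^*}.
\]
\end{thm}
\begin{proof}
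Fix $g\in\calC_S$ and let $c=8\beta\Gamma_{n+1}^2/(n+1)$. Apply Lemma~\ref{lem:loo} to $n+1$ i.i.d.\ examples. It gives $Q\le\hL(g)+\sqrt{cQ}$. Solving this quadratic inequality yields $\sqrt Q\le\sqrt c+\hL(g)^{1/2}$, and substituting back,
\[
Q\le\hL(g)+c+\sqrt{c\,\hL(g)} .
\]
Each term of $Q$ is the loss of a bagged predictor trained on $n$ examples and evaluated on an independent one, so $\bbE Q=\bbE L(\hf)$. By Jensen's inequality, $\bbE L(\hf)\le L(g)+c+\sqrt{cL(g)}$. Taking the infimum over $g$ proves the first inequality. The second follows from Lemma~\ref{lem:type}, which gives $c\le64\beta\Rad_{n+1}^2\le64\beta\Rad_n^2$.
\end{proof}

\begin{rmk}[Linear students] \label{rmk:linear}
Let $\calC=\{\x\mapsto\w^\top\x:\norm\w\le B_w\}$ and $t(\x)=\hat\vv^\top\x$, with $\bbE[\x\x^\top]=\I$ and $\norm\x\le R$. Then $\calC_S$ lies in the ball of radius $S$ around $\hat\vv$. For $\sum_is_i^2\le1$ we have $\bbE_\sigma\norm{\sum_i\sigma_is_i\x_i}\le R$, so $\Gamma_n\le RS$ and
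\[
\bbE\big[L(\hf)-L^*\big]\le\frac{8\beta R^2S^2}{n+1}+\sqrt{\frac{8\beta R^2S^2L^*}{n+1}} .
\]
Thus Theorem~\ref{thm:distill} contains~\eqref{e:wang}, with smaller constants and no tuning to $L^*$. Since $\calC_S$ is convex, $\hf$ is itself a linear student in $\calC_S$. We do not claim a new order of convergence in this special case, where stochastic gradient descent also applies~\citep[Section~4]{SST10}.
\end{rmk}

\begin{rmk}[Other students]
The theorem uses no geometry of the class. For example, the monotone maps from $[0,1]$ to $[0,1]$ have $\Rad_n=\calO(n^{-1/2})$, so their excess risk is $\calO(\beta/n+\sqrt{\beta L^*/n})$. This class contains the thresholds, so it is not learnable online.

As an example where the teacher helps, let $K=1$ and let $\calC$ have pseudo-dimension $p$, as do ReLU networks with a fixed architecture. Chaining with the packing bound of \citet{Haussler95} gives $\Rad_n=\calO(M\sqrt{p/n})$. Suppose that $\sup_\x|f(\x)-g(\x)|\le R\,(\bbE|f-g|^2)^{\theta/2}$ for all $f,g\in\calC$ and some $\theta\in(0,1]$. For whitened linear students this holds with $\theta=1$ when $\norm\x\le R$. Then $M\le R(2S)^\theta$, and the excess risk is
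\[
\calO\rbr{\frac{\beta pR^2S^{2\theta}}{n}+\sqrt{\frac{\beta pR^2S^{2\theta}L^*}{n}}} .
\]

Multiclass students are covered as well. The softmax cross-entropy is $1$-smooth for the $\ell_\infty$ norm. For that norm we may restrict the $u_i$ to signed coordinate vectors, so $\Rad_n$ is the complexity of the scalar class $(\x,j)\mapsto f^j(\x)$, where $f^j$ is the $j$-th output. There is no further dependence on $K$.
\end{rmk}

\begin{rmk}[The role and cost of averaging] \label{rmk:compute}
The theorem is false for an arbitrary single ERM. Take the loss $\frac12(a-y)^2$ with $y=0$, and inputs uniform on $N=\lceil2n/\log n\rceil$ points. Let the class consist of the zero function and the indicators of single points. It lies in the unit ball of linear predictors on orthonormal inputs, so $\Gamma_n\le1$. By the coupon collector bound, some point is unseen with probability tending to one. An ERM that returns its indicator has loss $1/(2N)$, which is of order $(\log n)/n$. Bagging the same rule gives expected loss at most $8/(n+1)$.

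When $|\cdot|$ is Euclidean, we may average $f_I$ over only $J$ independent uniform subsets. By smoothness, this increases the expected loss by at most $\frac{\beta}{2J}\bbE|f_I(\x)-\hf(\x)|^2$. The variance here is at most $S^2$, by comparison with $t$. It is also at most $M^2/2\le2\Gamma_n^2$, by comparison with an independent copy of $f_I$. So $J=n$ calls to ERM preserve the rate.
\end{rmk}

\subsection{A high-probability guarantee}
\label{sec:hp}

The role of the bound $b$ in~\eqref{e:sst} will be played by
\[
\kappa=\sup_{\x,y}\ \sup_{f,g\in\conv(\calC_S)}\rbr{\sqrt{\ell(f(\x),y)}-\sqrt{\ell(g(\x),y)}}^2 .
\]
If the losses of all students are at most $b$, then $\kappa\le b$ by convexity. In every case,~\eqref{e:diam} and~\eqref{e:sqrt} give $\kappa\le\beta M^2/2\le2\beta\Gamma_n^2$.

Since the loss is only assumed integrable, we first discard extreme examples. The threshold is an order statistic, as in the trimmed mean of \citet{LugosiMendelson21}. We then average over prefixes of the sample and use a forward and a backward martingale, following \citet{ACSZ23} and \citet{MQZ26}.

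\begin{thm} \label{thm:hp}
Let $\delta\in(0,1)$, $k=\lceil\log(5/\delta)\rceil$ and $n=3m$ with $m\ge4k$. Fix any $f_0\in\calC_S$ and write $T(\xi)=\ell(f_0(\x),y)$. Let $\tau$ be the $k$-th largest of $T(\xi_{2m+1}),\dots,T(\xi_{3m})$. Define
\[
h_j=\Bag_{\calC_S}\big((\xi_i:\ i<j,\ T(\xi_i)\le\tau)\big),\qquad
\hf=\frac1m\sum_{j=m+1}^{2m}h_j .
\]
Then with probability at least $1-\delta$,
\[
L(\hf)-L^*\le100\,\Delta+150\sqrt{\Delta L^*},
\qquad\text{where}\quad
\Delta=\frac{2\beta\Gamma_n^2+\kappa k}{m}\le48\,\beta\,\Rad_n^2+\frac{3\kappa k}{n}.
\]
\end{thm}
\begin{proof}
The bound on $\Delta$ is Lemma~\ref{lem:type}. If $\kappa=0$, all members of $\conv(\calC_S)$ have the same loss, so assume $\kappa>0$. Fix $g\in\calC_S$ with $L_g:=L(g)<\infty$, and abbreviate $\ell_f=\ell(f(\x),y)$. We prove the claim with $L_g$ in place of $L^*$. The learner does not depend on $g$, so the theorem then follows by letting $L_g\downarrow L^*$ and using continuity of probability along decreasing events.

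\emph{Step 1: trimming.}
By Lemma~\ref{lem:order} in the appendix, with probability at least $1-2e^{-k}$ the threshold is such that a fresh example satisfies
\[
\bbP(T>\tau)\le\frac{4k}{m},\qquad\bbP(T\ge\tau)\ge\frac{k}{8m}.
\]
Condition on such a $\tau$; the examples $\xi_1,\dots,\xi_{2m}$ remain i.i.d. Define the trimmed loss $\tilde\ell(a,\xi)=\ell(a,y)\mathbf 1\{T(\xi)\le\tau\}$, and let $\tL$ be its expectation. For $f\in\conv(\calC_S)$ we have
\begin{align} \label{e:pointwise}
\ell_f-\ell_g\le\kappa+2\sqrt{\kappa\,\ell_g}.
\end{align}
Integrating over $\{T>\tau\}$ and applying the Cauchy--Schwarz inequality gives
\begin{align} \label{e:bias}
L(\hf)-L_g\le\tL(\hf)-\tL(g)+4\Delta+4\sqrt{\Delta L_g}.
\end{align}

On $\{T\ge\tau\}$ we have $\sqrt{\ell_g}\ge\sqrt\tau-\sqrt\kappa$, and therefore $\sqrt\tau\le\sqrt\kappa+\sqrt{8mL_g/k}$. On $\{T\le\tau\}$ we have $\sqrt{\ell_g}\le\sqrt\tau+\sqrt\kappa$. Hence the variables $V_i=\tilde\ell(g(\x_i),\xi_i)$ lie in $[0,b_0]$, where $b_0=8\kappa+16mL_g/k$. Since $e^u\le1+2u$ on $[0,1]$,
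\[
\bbE\exp\Big(\sum_{i\le2m}V_i/b_0\Big)\le\exp(4mL_g/b_0).
\]
By Markov's inequality, with probability at least $1-e^{-k}$,
\begin{align} \label{e:Lambda}
\frac1m\sum_{i=1}^{2m}V_i\le4L_g+\frac{kb_0}{m}\le20L_g+8\Delta=:\Lambda .
\end{align}

\emph{Step 2: the leave-one-out bound.}
Set $\eta=(4+10\sqrt{L_g/\Delta})^{-1}\le1/4$ and $r=\frac43(4\eta\Lambda+\Delta/\eta)$. The trimmed loss is convex, $\beta$-smooth and non-negative. Running the ERM rule on the retained examples is an order-invariant ERM rule for this loss. The retained part of a uniform subset is a uniform subset of the retained examples, so $h_j$ is the bagged predictor of this rule on $\xi_1,\dots,\xi_{j-1}$.

For $m<j\le2m$, let $Q_j$ be the average leave-one-out trimmed loss on $\xi_1,\dots,\xi_j$, and let $W_j=\frac1j\sum_{i\le j}V_i$. Since $8\beta\Gamma_j^2/j\le4\Delta$, Lemma~\ref{lem:loo} gives
\[
Q_j\le W_j+2\sqrt{\Delta Q_j}\le W_j+\eta Q_j+\Delta/\eta .
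\]
Let a bar denote the average over $j=m+1,\dots,2m$. On the event~\eqref{e:Lambda}, each of $\bar V$, $\bar W$ and $\tL(g)$ is at most $\Lambda$. Thus $(1-\eta)(\bar Q-\bar W)\le\eta\Lambda+\Delta/\eta$, which implies $\bar Q-\bar W\le r$.

\emph{Step 3: the backward martingale.}
Let $U_j=\tilde\ell(h_j(\x_j),\xi_j)$. Then $(\sqrt{U_j}-\sqrt{V_j})^2\le\kappa$, so $U_j$ is bounded too. Let $\calG_j$ be the $\sigma$-field of events in $\xi_1,\dots,\xi_{2m}$ that are invariant under permutations of the first $j$ examples. Then $\calG_{2m}\subseteq\dots\subseteq\calG_m$. The pair $(U_j,V_j)$ is $\calG_{j-1}$-measurable, because $h_j$ is symmetric in its training examples. Conditioning on $\calG_j$ averages over the permutations of the first $j$ examples, so
\[
\bbE[U_j\mid\calG_j]=Q_j,\qquad\bbE[V_j\mid\calG_j]=W_j .
\]
Apply Lemma~\ref{lem:mart} with $j$ running from $2m$ down to $m+1$. With probability at least $1-e^{-k}$,
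\[
(1-\eta)(\bar U-\bar V)\le(1+\eta)(\bar Q-\bar W)+2\eta(\bar V+\bar W)+\Delta/\eta .
\]
Together with Step~2, this gives $\bar U-\bar V\le\frac53r+r=\frac83r$.

\emph{Step 4: the forward martingale.}
Given $\xi_1,\dots,\xi_{j-1}$, the expectations of $U_j$ and $V_j$ are $\tL(h_j)$ and $\tL(g)$. Let $H=\frac1m\sum_{j=m+1}^{2m}\tL(h_j)$. By the second statement of Lemma~\ref{lem:mart}, with probability at least $1-e^{-k}$,
\[
(1-\eta)(H-\tL(g))\le(1+\eta)(\bar U-\bar V)+2\eta(\bar V+\tL(g))+\Delta/\eta .
\]
Convexity gives $\tL(\hf)\le H$. Hence
\[
\tL(\hf)-\tL(g)\le\tfrac53\cdot\tfrac83r+r=\tfrac{49}9r\le8\,(4\eta\Lambda+\Delta/\eta).
\]
By the choice of $\eta$, we have $4\eta\Lambda\le8\sqrt{\Delta L_g}+8\Delta$ and $\Delta/\eta=4\Delta+10\sqrt{\Delta L_g}$. So the right side is at most $96\Delta+144\sqrt{\Delta L_g}$, and~\eqref{e:bias} gives the claim. The total failure probability is at most $5e^{-k}\le\delta$.
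\end{proof}

\begin{rmk}
The condition $m\ge4k$ costs nothing: when it fails,~\eqref{e:pointwise} shows that $f_0$ already satisfies the bound. If $\Gamma_\infty<\infty$, the number of labels needed for excess risk $\epsilon$ is
\[
\calO\rbr{\frac{\beta\Gamma_\infty^2+\kappa\log(2/\delta)}{\epsilon}\cdot\frac{\epsilon+L^*}{\epsilon}} .
\]
The learner uses none of $\beta$, $\kappa$, $\Gamma_n$ or $L^*$, and the loss may have infinite variance.
\end{rmk}

\subsection{Lower bounds}
\label{sec:lower}

Our bounds take a worst case over inputs, although the learner has access to the input distribution. We now show that this is unavoidable even when that distribution is fixed and known.

Let $\calX$ be countable, and fix a distribution $P_x$ with positive mass on every point. Fix also $t$, $\calC$ and $S$, with $0<M<\infty$. We use the weighted least squares loss
\[
\ell(a,y)=\frac\beta2\big(\dotp ua-b\big)^2,\qquad y=(u,b),\quad|u|_*\le1,\quad b\in\bbR,
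\]
which satisfies our assumptions. We call $y=(0,0)$ the null label. For $\bar L\ge0$, let $\calP$ be the set of distributions with input marginal $P_x$ and $L^*\le\bar L$. The learners below may be randomized, and may know $P_x$, $\calC_S$ and $\bar L$.

\begin{thm} \label{thm:lower}
(a) Let $f,g\in\calC_S$, $\x_0\in\calX$, $\rho=|f(\x_0)-g(\x_0)|$ and $\delta\in(0,1/2)$. Suppose that $q:=\frac1{2n}\log\frac1{2\delta}$ is at most $\min\{1/2,P_x(\x_0)\}$. For every learner there is a distribution in $\calP$ under which, with probability at least $\delta$,
\[
L(\hf)-L^*\ge\frac{\beta\rho^2q}{8}+\sqrt{\frac{\beta\rho^2q\bar L}{2}} .
\]
(b) If $\bar L>0$, then, with the infimum taken over learners whose output lies in $\conv(\calC_S)$,
\[
\liminf_{n\to\infty}\ \sqrt n\ \inf_{\hf}\ \sup_{\calP}\ \bbE\big[L(\hf)-L^*\big]\ge\frac1{64}\sqrt{8\beta\,\Gamma_\infty^2\bar L}.
\]
\end{thm}
\begin{proof}
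In both parts, an example is informative with probability $q$. Otherwise it has the null label, and its input is drawn so that the overall marginal is $P_x$. This is possible when every informative input has $P_x$-mass at least $q$.

(a) Choose $u$ with $|u|_*=1$ and $\dotp u{f(\x_0)-g(\x_0)}=\rho$. Put $c=\frac12\dotp u{f(\x_0)+g(\x_0)}$ and $A=\rho/2+\sqrt{2\bar L/(\beta q)}$. Under $P_\pm$, the informative example is $\x_0$ with label $(u,c\pm A)$. Then $L(f)=\bar L$ under $P_+$ and $L(g)=\bar L$ under $P_-$, so both distributions are in $\calP$.

All $n$ labels are null with probability $(1-q)^n\ge e^{-2qn}=2\delta$. Given this event, the sample has the same law under $P_+$ and $P_-$. So for one of the two signs, $\pm(\dotp u{\hf(\x_0)}-c)\le0$ with probability at least $\delta$ under $P_\pm$. When this happens,
\[
L(\hf)\ge\frac{q\beta A^2}2=\bar L+\frac{\beta\rho^2q}8+\sqrt{\frac{\beta\rho^2q\bar L}2}.
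\]

(b) Fix $N\ge1$, $\alpha\in(1/2,1)$ and $f_0\in\calC_S$. By Lemma~\ref{lem:type}, there are pairs $(\x_j,u_j)_{j\le N}$ with $|u_j|_*\le1$ such that $d_j(f):=\dotp{u_j}{f(\x_j)-f_0(\x_j)}$ satisfies
\[
\bbE_\sigma\sup_{f\in\calC_S}\sum_{j=1}^N\sigma_jd_j(f)\ge\alpha\,\Gamma_N\sqrt{N/8}.
\]
Let $q=N/(32n)$, with $n$ so large that $q<\min_jP_x(\x_j)$, and let $A=\sqrt{2\bar L/(\beta q)}$. Under $P_\sigma$, an informative example picks $j$ uniformly and consists of $\x_j$ with label $(u_j,\dotp{u_j}{f_0(\x_j)}+\sigma_jA)$. Then
\[
L(f)=\bar L-\frac{q\beta A}N\sum_j\sigma_jd_j(f)+\frac{q\beta}{2N}\sum_jd_j(f)^2 .
\]
In particular $L(f_0)=\bar L$, so $P_\sigma\in\calP$. Since $|d_j(f)|\le M$ on $\conv(\calC_S)$,
\[
L(\hf)-L^*\ge\frac{q\beta A}N\Big[\sup_{f\in\calC_S}\sum_j\sigma_jd_j(f)-\sum_j\sigma_jd_j(\hf)\Big]-\frac{q\beta M^2}2 .
\]
Draw $\sigma$ uniformly, and let $J$ be the set of indices picked in the sample. This set is independent of $\sigma$, and $\bbE|J|\le nq=N/32$. Given $J$, the signs outside $J$ are independent of $\hf$. As $\hf\in\conv(\calC_S)$,
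\[
\bbE\sum_j\sigma_jd_j(\hf)\le\bbE\sup_{f\in\calC_S}\sum_{j\in J}\sigma_jd_j(f)\le\Gamma_N\,\bbE\sqrt{|J|}\le\tfrac12\,\Gamma_N\sqrt{N/8}.
\]
Using $q\beta A=\sqrt{\beta\bar LN/(16n)}$, we find that for some $\sigma$ the expected excess risk is at least
\[
\Big(\alpha-\frac12\Big)\Gamma_N\sqrt{\frac{\beta\bar L}{128\,n}}-\frac{\beta M^2N}{64\,n}.
\]
Multiply by $\sqrt n$ and let $n\to\infty$, then $\alpha\to1$, then $N\to\infty$.
\end{proof}

\begin{rmk}
By part~(b), for every class with $\Gamma_\infty<\infty$, the coefficient of $n^{-1/2}$ in Theorem~\ref{thm:distill} is within a factor $64$ of the best that an average of students in $\calC_S$ can guarantee.

Part~(a) applies to all learners. In the setting of Remark~\ref{rmk:linear}, take $\x$ uniform on the $2d$ signed coordinate vectors scaled by $R=\sqrt d$, with $t=0$ and $B_w=S$. We may then take $\rho=2RS$. For $\delta\le1/4$ and $n\ge R^2\log\frac1{2\delta}$, part~(a) and Theorem~\ref{thm:hp} show that the optimal excess risk at confidence $1-\delta$ is of order
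\[
\frac{\beta R^2S^2\log(1/\delta)}n+\sqrt{\frac{\beta R^2S^2\bar L\log(1/\delta)}n}.
\]
Both statements concern the worst case over admissible losses. A particular loss, such as a strongly convex one, may allow a faster rate.
\end{rmk}

\section{Analysis for learning using privileged information}
\label{sec:LUPI}

The teacher now reads a second view $\z$. When we specialize to linear predictors, we assume as in \citet{Wang19} that $\bbE[\x\x^\top]=\I$, $\bbE[\z\z^\top]=\I$ and $\norm\x\le R$. We write $\Exz=\bbE[\x\z^\top]$. Its singular values $1\ge\lambda_1\ge\lambda_2\ge\dots$ are the canonical correlations of the two views.

\subsection{Multi-view distillation}

Let $t(\z)$ be a square-integrable teacher, not necessarily linear. Define $\calC_S$ by~\eqref{e:CS} with $t(\z)$ in place of $t(\x)$.

\begin{thm} \label{thm:multiview}
Theorems~\ref{thm:distill} and~\ref{thm:hp} hold for this $\calC_S$, whatever the student class $\calC$. For linear students, let $\w_t=\bbE[t(\z)\x]$ and
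\[
S_0^2=S^2-\big(\bbE[t(\z)^2]-\norm{\w_t}^2\big)\le S^2 .
\]
Then $\hf=\Bag_{\calC_S}(Z)$ satisfies
\[
\bbE\big[L(\hf)-L^*\big]\le\frac{8\beta R^2S_0^2}{n+1}+\sqrt{\frac{8\beta R^2S_0^2L^*}{n+1}},
\]
and Theorem~\ref{thm:hp} holds with $\Delta\le6\beta R^2S_0^2(k+1)/n$.
\end{thm}
\begin{proof}
The set $\calC_S$ is a fixed class of functions of $\x$, so both theorems apply to it with no further constraint. For linear students, expanding the square gives
\[
\bbE\big(\w^\top\x-t(\z)\big)^2=\norm{\w-\w_t}^2+\bbE[t(\z)^2]-\norm{\w_t}^2 .
\]
Taking $\w=\w_t$ shows that $S_0^2\le S^2$. The same identity shows that $\calC_S$ lies in the ball of radius $S_0$ around $\w_t$. As in Remark~\ref{rmk:linear}, $\Gamma_n\le RS_0$, and so $\kappa\le2\beta R^2S_0^2$.
\end{proof}

\begin{rmk}
For a linear teacher $t(\z)=\hat\vv^\top\z$, the center $\w_t=\Exz\hat\vv$ is the CCA-transformed predictor of \citet{Wang19}, and the identity above is a form of Lemma~2 of \citet{KakadeFoster07}. The part of the teacher's output that no linear student can reproduce does not enter the rate.
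\end{rmk}

\subsection{Joint learning of teacher and student}

Let $\calC$ be any class of pairs $(f,g)$ of scalar predictors on the two views, for instance those with $\bbE(f(\x)-g(\z))^2\le S^2$. Let $\calC_x$ and $\calC_z$ be the sets of first and second components, both of finite diameter. Let $L^*=\inf_{(f,g)\in\calC}\,[L(f)+L(g)]$.

\begin{thm} \label{thm:joint}
Given $n$ i.i.d.\ triples $(\x_i,\z_i,y_i)$, let $(\hf,\hat g)$ be the bagged predictor over $\calC$ for the loss $\ell(f(\x),y)+\ell(g(\z),y)$. With $G^2=\Gamma_{n+1}^2(\calC_x)+\Gamma_{n+1}^2(\calC_z)$, we have
\[
\bbE\big[L(\hf)+L(\hat g)-L^*\big]\le\frac{8\beta G^2}{n+1}+\sqrt{\frac{8\beta G^2L^*}{n+1}} .
\]
\end{thm}
\begin{proof}
View a pair as a map $(\x,\z)\mapsto(f(\x),g(\z))$ into Euclidean $\bbR^2$. The summed loss is convex, non-negative and $\beta$-smooth. For weights $s_i=(a_i,b_i)$ with $\sum_i(a_i^2+b_i^2)\le1$, splitting the supremum gives
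\[
\bbE_\sigma\sup_{(f,g)\in\calC}\sum_{i=1}^{n+1}\sigma_i\big(a_if(\x_i)+b_ig(\z_i)\big)
\le\Gamma_{n+1}(\calC_x)\norm a+\Gamma_{n+1}(\calC_z)\norm b\le G .
\]
So $\Gamma_{n+1}(\calC)\le G$, and Theorem~\ref{thm:distill} applies.
\end{proof}

\begin{rmk}
Consider linear pairs with $\norm\w\le B_w$, $\norm\vv\le B_v$ and discrepancy at most $S^2$, and suppose also that $\norm\z\le R$. Put $B^2=B_w^2+B_v^2$. Lemma~10 of \citet{Wang19} bounds the excess risk by $c+\sqrt{cL^*}$, where $c=32\beta R^2D^2/n$ and
\[
\frac1{D^2}=\frac{(B^2+S^2)^2-\lambda_1^2B^4}{B^2S^2(B^2+S^2)}\le\frac{1-\lambda_1^2}{S^2}+\frac2{B^2}.
\]
Every pair in the class satisfies
\[
S^2\ge\norm\w^2+\norm\vv^2-2\lambda_1\norm\w\norm\vv\ge(1-\lambda_1^2)\max\{\norm\w^2,\norm\vv^2\}.
\]
Hence $G^2\le R^2\min\{B^2,\,2S^2/(1-\lambda_1^2)\}\le4R^2D^2$. Theorem~\ref{thm:joint} therefore attains that bound too, with no regularization parameters to tune.
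\end{rmk}

\section{Related work}
\label{sec:related}

The formulation of both transfer problems through the squared discrepancy is due to \citet{Wang19}, who builds on multi-view regression~\citep{KakadeFoster07}. \citet{KuzborskijOrabona17} obtain fast rates under smooth losses for regularized linear corrections of given source hypotheses. \citet{XiaWainwright24} use privileged features to impute labels, and their bounds depend on the accuracy of the imputation.

The benchmark for general classes is \citet{SST10}; \citet{ReeveKaban20} give multi-output versions, also with polylogarithmic factors. \citet{SST10} suggested that a bound in expectation should hold without dependence on the range of the loss. Theorem~\ref{thm:distill} provides one for bagged ERM and convex losses. Their theorem remains broader than ours in two respects. It allows nonconvex smooth losses, for which we do not know whether the logarithms can be removed. It also applies to a single member of the class, whereas our output is an ensemble when the class is not convex.

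The closest work in technique concerns binary classification. \citet{Larsen23} proved that bagging is an optimal PAC learner in the realizable case. \citet{MQZ26} obtained the optimal agnostic rate for VC classes at every $L^*$. Their Lemma~2.1 averages ERMs over random halves, and bounds the out-of-bag errors on any subset of the sample by the empirical optimum plus the Rademacher average of that subset. The decomposition~\eqref{e:split} is the one in their proof. \citet{Montasser26} and \citet{HannekeShaeiri26} use leave-one-out analyses of bagging for adversarially robust classification. What we add is the linearization that handles every convex loss and vector-valued predictions, the use of Lemma~\ref{lem:type} to reach arbitrary classes through $\Rad_n$ alone, and the treatment of unbounded losses.

The passage from leave-one-out bounds to high probability through two martingales is due to \citet{ACSZ23}, and \citet{MQZ26} made it sensitive to the loss of the comparator. Rademacher averages weighted by gradients appear in online learning in \citet{FRS17}. The proof of Theorem~\ref{thm:lower}(a) is a standard two-point argument. Part~(b) adapts the usual argument with unseen random signs (see, e.g., \citealp{Sridharan12}) to a prescribed input distribution and a prescribed bound on the optimal loss.

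\appendix
\section{Concentration for non-negative losses}

The two lemmas below are used in the proof of Theorem~\ref{thm:hp}. Both follow from standard arguments. The elementary inequality in the first proof underlies the mean estimator of \citet{Catoni12}.

\begin{lem} \label{lem:mart}
Let $(A_j,B_j)_{j=1}^m$ be bounded non-negative random variables, adapted to a filtration $(\mathcal F_j)_{j=0}^m$, with $(\sqrt{A_j}-\sqrt{B_j})^2\le\kappa$ for some $\kappa>0$. Let $A_j'=\bbE[A_j\mid\mathcal F_{j-1}]$ and $B_j'=\bbE[B_j\mid\mathcal F_{j-1}]$, and let bars denote averages over $j$. For fixed $\eta,k>0$, with probability at least $1-e^{-k}$,
\[
(1-\eta)(\bar A-\bar B)\le(1+\eta)(\bar A'-\bar B')+2\eta(\bar B+\bar B')+\frac{\kappa k}{\eta m}.
\]
The same statement holds with $(\bar A,\bar B)$ and $(\bar A',\bar B')$ exchanged.
\end{lem}
\begin{proof}
For real $u$ we have $e^{-u+u^2/2}\ge1-u+u^2/2>0$ and
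\[
(1-u+u^2/2)(1+u+u^2/2)=1+u^4/4\ge1 .
\]
Hence $e^{u-u^2/2}\le1+u+u^2/2$. Take $u=\lambda(A_j-B_j)$ with $\lambda=\eta/\kappa$. Since
\[
(A_j-B_j)^2\le\kappa\big(\sqrt{A_j}+\sqrt{B_j}\big)^2\le2\kappa(A_j+B_j),
\]
we have $u^2/2\le\lambda\eta(A_j+B_j)$. Therefore
\begin{align*}
\bbE\sbr{e^{\lambda[(1-\eta)A_j-(1+\eta)B_j]}\ \middle|\ \mathcal F_{j-1}}
&\le1+\lambda\sbr{(1+\eta)A_j'-(1-\eta)B_j'}\\
&\le e^{\lambda[(1+\eta)A_j'-(1-\eta)B_j']}.
\end{align*}
The running product of the ratios of these two exponentials is thus a supermartingale that starts at $1$. By Markov's inequality, with probability at least $1-e^{-k}$,
\[
(1-\eta)\bar A-(1+\eta)\bar B\le(1+\eta)\bar A'-(1-\eta)\bar B'+\frac{k}{\lambda m}.
\]
Rearranging gives the first statement. For the second, apply the last display to the pairs $(B_j,A_j)$ and rearrange.
\end{proof}

\begin{lem} \label{lem:order}
Let $k\ge1$ be an integer and $m\ge4k$. Let $\tau$ be the $k$-th largest of $m$ independent copies of a real random variable, and let $T$ be a further independent copy. With probability at least $1-2e^{-k}$,
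\[
\bbP(T>\tau\mid\tau)\le\frac{4k}m\qquad\text{and}\qquad\bbP(T\ge\tau\mid\tau)\ge\frac k{8m}.
\]
\end{lem}
\begin{proof}
By the quantile transform, we may write the copies as $\psi(\omega_1),\dots,\psi(\omega_m)$ and $T=\psi(\omega)$. Here $\psi$ is nonincreasing, and $\omega,\omega_1,\dots,\omega_m$ are independent and uniform on $(0,1)$. Then $\tau=\psi(\omega_{(k)})$, where $\omega_{(k)}$ is the $k$-th smallest of the $\omega_i$. Now $T>\tau$ implies $\omega<\omega_{(k)}$, and $\omega\le\omega_{(k)}$ implies $T\ge\tau$. Hence
\[
\bbP(T>\tau\mid\tau)\le\omega_{(k)}\le\bbP(T\ge\tau\mid\tau).
\]
A union bound gives
\[
\bbP\Big(\omega_{(k)}<\frac k{8m}\Big)\le\binom mk\Big(\frac k{8m}\Big)^k\le\Big(\frac e8\Big)^k\le e^{-k}.
\]
The multiplicative Chernoff bound gives
\[
\bbP\Big(\omega_{(k)}>\frac{4k}m\Big)=\bbP\big(\Bin(m,4k/m)<k\big)\le e^{-\frac12(3/4)^2\cdot4k}\le e^{-k}.
\]
Outside these two events, both claims hold.
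\end{proof}

\end{document}
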